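# How much can a steady drift accelerate a planar diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ relaxation time of a planar Langevin diffusion with an added steady, measure preserving drift. For a smooth positive density bounded by $M$ and a smooth integrable drift with stream function $\psi$, we prove that the inverse relaxation time is at most $C(M+\operatorname{osc}\psi)$, with an absolute constant $C$. The oscillation of $\psi$ may be replaced by the square root of the largest weighted circulation along its level sets. For large drifts, spiral flows attain both bounds up to absolute constants whenever the target is a smooth bi-Lipschitz image of the Gaussian measure $\gamma$. For the Ornstein-Uhlenbeck diffusion, the best relaxation time under the constraint $\|u\|_{W^{m,p}(\gamma)}\le U$ has order $U^{-2/(3+m)}$. This holds for $m=0$ and $p\ge2$, for $m=1$ and $p\ge1$, and for $m\ge2$ and $p>1$.

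*Key words and phrases.* Non-reversible diffusion, relaxation time, stream function, Hersch type inequality, monotone map, measure preserving flow.

## 1. Introduction

Let $\varphi=e^{-V}$ be a smooth probability density on $\mathbb R^2$ and let $\mu=\varphi\,dx$. If $\operatorname{div}(\varphi u)=0$, then under mild conditions the diffusion
$$dX(t)=-\nabla V(X(t))\,dt+u(X(t))\,dt+\sqrt2\,dB(t)$$
has $\mu$ as its equilibrium. Its convergence is described by estimates of the form
$$\Big\|P_tf-\int f\,d\mu\Big\|_{L^2(\mu)}\le Ke^{-\rho t}\Big\|f-\int f\,d\mu\Big\|_{L^2(\mu)}.\tag{1.1}$$
We ask how good such an estimate can be for a drift of given size, and which feature of the drift limits it.

Hwang, Hwang-Ma and Sheu [18] showed that the drift never decreases the spectral gap. The effect of multiplying a fixed field by a large constant was described in [7] and [15]. Damak, Franke and Yaakoubi [9] made the spectral gap of the planar Ornstein-Uhlenbeck diffusion arbitrarily large by means of oscillating flow lines, and they asked which property of a vector field is responsible for fast convergence. Their argument passes to infinite amplitude, so it controls neither the size of the drift nor the constant $K$. Feng, Li, Liu and Xu [14] recently obtained arbitrarily fast convergence for more general targets from cellular flows.

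Quantitative results are known mainly on compact spaces. The estimates of Iyer and Zhou [19] for cellular flows on the torus give the relaxation time $U^{-2/(5+m)}$ for a drift of $C^m$ norm $U$. Bruè, Coti Zelati and Marconi [3] limit the enhanced dissipation of each fixed regular Hamiltonian flow, with constants that depend on the flow. For a drift of speed $U$, transport over a unit distance takes a time of order $U^{-1}$; see [12] for bounds of this kind. Time-dependent Lipschitz drifts reach that order up to logarithms [6, 13]. Finally, the energy method bounds the relaxation rate by a multiple of $1+(\operatorname{osc}\psi)^2$, where $\psi$ is the stream function; compare [8, Proposition 2.2]. The square reflects Taylor dispersion [22].

We show that for steady planar drifts the square can be removed. This flux inequality limits the acceleration in terms of circulation, energy and Sobolev norms, and we construct flows which show that these limits are sharp. In particular, the best steady drift of Lipschitz norm $U$ gives the Ornstein-Uhlenbeck diffusion a relaxation time of order $U^{-1/2}$.

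The flows are obtained by rolling two counter-rotating cells into a spiral. Adjacent arms run in opposite directions and exchange mass by diffusion, as in Taylor dispersion and in the lifted walk of [10].

The flux inequality is a non-reversible counterpart of Hersch's eigenvalue bound [17]. We pass to harmonic coordinates, which are univalent in the plane (see [1]). There the generator is encoded by a monotone map whose Jacobian is controlled by $\varphi^2+\psi^2$. The special role of this determinant is familiar from planar conductivity theory [11]. A slow function is then found on a suitable ellipse. The ellipse is selected by an affine iteration inspired by the sections of the Monge-Ampère equation [4].

### 1.1. Definitions and notation

A *target* is a probability measure $\mu=\varphi\,dx$ on $\mathbb R^2$ with $\varphi$ smooth and positive and $M=\sup\varphi<\infty$. The standard Gaussian target is $\gamma=\varphi_0\,dx$.

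A time-independent field $u$ is *admissible* if it is smooth, belongs to $L^1(\mu)$ and satisfies $\operatorname{div}(\varphi u)=0$. It then has a stream function:
$$\varphi u=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi).$$
The quantity $\operatorname{osc}\psi=\sup\psi-\inf\psi$ is the largest net flux of probability across an arc. We also put
$$\Gamma(u)=\sup_{a<b}\frac1{b-a}\int_{\{a<\psi<b\}}|\nabla\psi|^2\,d\mu=\operatorname*{ess\,sup}_{z\in\mathbb R}\int_{\{\psi=z\}}|\nabla\psi|\,\varphi\,d\ell .$$
The two expressions agree by the coarea formula. The last integral is a weighted circulation along the flow lines of level $z$.

Let $A_uf=\varphi^{-1}\operatorname{div}(\varphi\nabla f)+u\cdot\nabla f$. The semigroup $P_t$ is the limit of the Dirichlet semigroups of $A_u$ on large discs. It is conservative and preserves $\mu$ (see Remark 3). We write $\|P_t\|_0$ for its norm on the mean-zero functions of $L^2(\mu)$. The *relaxation time* is
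$$t_u=\inf\{t>0:\ \|P_t\|_0\le 1/2\}.$$

We fix a smooth nonincreasing function $\eta$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\eta_k(x)=\eta(|x|/k)$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 1.2. Main results

**Theorem 1.1.** *For every target and every admissible drift,*
$$\frac1{t_u}\le C\Big(M+\min\Big\{\operatorname{osc}\psi,\ \Gamma(u)^{1/2},\ \big(M\|u\|_{L^2(\mu)}\big)^{2/3}\Big\}\Big).$$

One family of flows attains the three bounds simultaneously.

**Theorem 1.2.** *Suppose that $\mu$ is the image of $\gamma$ under a smooth bi-Lipschitz diffeomorphism of $\mathbb R^2$. For every $H\ge H_0(\mu)$ there is a compactly supported admissible drift such that*
$$\operatorname{osc}\psi\le H,\qquad \Gamma(u)\le H^2,\qquad M\|u\|_{L^2(\mu)}\le H^{3/2},\qquad \|P_t\|_0\le e^{\pi/2-cHt}.$$
*The constant $c$ does not depend on $\mu$.*

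**Remark 1.** For these targets and large budgets, the optimal relaxation time is therefore $H^{-1}$ under the constraint $\operatorname{osc}\psi\le H$, and $(MU)^{-2/3}$ under the constraint $\|u\|_{L^2(\mu)}\le U$, up to absolute constants. Energy barriers affect only the threshold $H_0$. By [5], the hypothesis holds if $\alpha I\le\nabla^2V\le\beta I$ with $\alpha>0$. By Moser's argument [20], it is preserved when the density is changed smoothly on a compact set, keeping its positivity and its mass.

**Theorem 1.3.** *Let $\mu=\gamma$, let $m\ge0$ be an integer and let $1\le p\le\infty$. Assume that $p\ge2$ if $m=0$, and that $p>1$ if $m\ge2$. Then for all $U\ge1$,*
$$c_{m,p}\,U^{-\frac2{3+m}}\le\inf\Big\{t_u:\ u\text{ admissible},\ \sum_{j\le m}\|\nabla^ju\|_{L^p(\gamma)}\le U\Big\}\le C_m\,U^{-\frac2{3+m}}.$$

**Remark 2.** The explicit fields of Proposition 1 satisfy (1.1) with $K=e^{\pi/2}$ and $\rho=c_mU^{2/(3+m)}$, so their spectral gap is at least this large. Conversely, (1.1) implies $t_u\le\log(2K)/\rho$. Every drift in Theorem 1.3 therefore obeys $\rho\le C_{m,p}\log(2K)\,U^{2/(3+m)}$. We prove no upper bound for the spectral gap alone, that is, without control of $K$.

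## 2. Construction of the flow lines

In polar coordinates we consider stream functions of the form
$$\psi_0=G(r)\sin\chi,\qquad \chi=\theta+k(r).$$
Where $k'$ is large, their level sets are long spirals. Put $\{\psi_0,h\}=\partial_\theta\psi_0\,\partial_rh-\partial_r\psi_0\,\partial_\theta h$. The field $v=\varphi_0^{-1}\nabla^\perp\psi_0$ satisfies
$$(v\cdot\nabla h)\,d\gamma=\{\psi_0,h\}\,dr\,d\theta .$$
For every twist $k$ and every radial function $\zeta$ one has
$$r\varphi_0\;v\cdot\nabla(\zeta\cos\chi)=G\zeta'\cos^2\chi+G'\zeta\sin^2\chi.\tag{2.1}$$

The next lemma shows that an approximate eigenfunction is nearly constant on a tightly wound annulus, uniformly in its frequency $\xi$. Let $\mathcal A=\{\frac12<r<1\}$ and $\mathcal A^+=\{\frac14<r<2\}$. Norms in this section are unweighted $L^2$ norms.

**Lemma 2.1.** *Let $G$ and $\omega$ be smooth positive functions on $[\frac14,2]$, and let $\psi_0=G(r)\sin(\theta+nr)$. Suppose that $f\in H^1(\mathcal A^+;\mathbb C)$, $\xi\in\mathbb R$ and $\delta\ge0$ satisfy $\|\nabla f\|\le n\delta$ and*
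$$\Big|\int f\big(\{\psi_0,\phi\}+i\xi\omega\phi\big)\,dr\,d\theta\Big|\le\delta\big(\|\phi\|+n^{-1}\|\nabla\phi\|\big)\qquad\text{for all }\phi\in H^1_0(\mathcal A^+).$$
*If $n\ge n_0$, there is $b\in\mathbb C$, with $b=0$ when $|\xi|\ge1$, such that*
$$\|f-b\|_{L^2(\mathcal A)}+|\xi b|\le C\delta .$$
*Here $C$ and $n_0$ depend only on bounds for $\|G\|_{C^2}$, $\|\omega\|_{C^1}$, $1/G$ and $1/\omega$.*

*Proof.* We unroll the spiral by setting
$$\theta=-ns,\qquad r=s+y/n,\qquad s\in I=(\tfrac13,1),\quad y\in(0,2\pi).$$
This map is injective. For large $n$ its image lies in $\mathcal A^+$ and covers $\mathcal A$ up to a null set. Moreover $dr\wedge d\theta=ds\wedge dy$ and $\psi_0=G(s+y/n)\sin y$.

Let $F(s)$ be the average of $f$ in $y$, and let $F_I$ be the average of $F$ over $I$. Since $\partial_yf=n^{-1}\partial_rf$, we have $\|f-F\|\le C\delta$.

Take $\phi=a(s)\beta(y)$, with $a\in H_0^1(I)$ and a fixed $\beta\in C_c^\infty(0,2\pi)$. Put $N(a)=\|a'\|+(1+|\xi|)\|a\|$. Since $|\nabla s|\le C$ and $|\nabla y|\le Cn$, the right side of the hypothesis is at most $C\delta N(a)$. Replacing $f$ by $F$ on the left causes an error of the same size. An integration by parts gives
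$$\int\{\psi_0,\phi\}\,dy=(aQ)',\qquad Q(s)=-\int\psi_0\beta'\,dy=G(s)\int\beta\cos y\,dy+O_{C^1}(1/n).$$
We also have $\int\omega\beta\,dy=\omega(s)\int\beta\,dy+O(1/n)$.

Choose $\beta$ so that $(\int\beta,\int\beta\cos y)$ equals first $(0,1)$ and then $(1,0)$. Replace $a$ by $a/G$ and by $a/\omega$ respectively. This yields
$$\Big|\int_IFa'\Big|+\Big|\xi\int_IFa\Big|\le C\delta'N(a),\qquad \delta'=\delta+\frac{\|F-F_I\|+\min(1,|\xi|)\|F\|}{n}.\tag{2.2}$$

Suppose that $|\xi|<1$. Taking $a'=\overline{F-F_I}$ gives $\|F-F_I\|\le C\delta'$. A fixed bump function $a$ then gives $|\xi F_I|\le C\delta'$. For large $n$ the extra terms in $\delta'$ are absorbed, and we take $b=F_I$.

Suppose that $|\xi|\ge1$. Divide $I$ into equal intervals of length comparable to $1/|\xi|$. On each of them let $\xi a_0$ be a rescaled bump function with the same integral as $\overline F$. Then $\overline F=\xi a_0+a_1'$, where $a_1$ vanishes at all division points, and $N(a_0)+N(a_1)\le C\|F\|$. By (2.2) we get $\|F\|\le C\delta'$. Hence $\|F\|\le C\delta$ for large $n$. ∎

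## 3. Construction of the vector fields

In this section norms are taken in $L^2(\gamma)$. We allow a Dirichlet form $\mathcal E(f)=\int|\nabla f|_*^2\,d\gamma$, where $|\cdot|_*$ is an $x$-dependent Euclidean norm uniformly equivalent to the standard one. Let $\psi_0$ be smooth with compact support and let $u=Hv$. Let $L$ be the generator defined by
$$\int (Lf)\,\phi\,d\gamma=-\mathcal E(f,\phi)+\int(u\cdot\nabla f)\,\phi\,d\gamma,\qquad\phi\in H^1(\gamma).$$

Wei's theorem [24] states the following. If an operator $L$ generates a contraction semigroup on a Hilbert space, and $\|(L-i\lambda)f\|\ge\Psi\|f\|$ for all real $\lambda$ and all $f$ in its domain, then $\|e^{tL}\|\le e^{\pi/2-\Psi t}$.

Fix $\xi\in\mathbb R$ and a complex mean-zero function $f$ in the domain of $L$. Put
$$g=H^{-1}Lf-i\xi f,\qquad \mathcal D=\big(\mathcal E(f)/H\big)^{1/2}.$$
Then $\mathcal D^2\le\|f\|\|g\|$. To obtain $\|P_t\|_0\le e^{\pi/2-cHt}$ it is therefore enough to prove
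$$\|f\|\le C(\mathcal D+\|g\|).\tag{3.1}$$

We use three inequalities. First, testing the equation with $\phi\in H^1(\gamma)$ gives
$$\Big|\int f\,(v\cdot\nabla\phi+i\xi\phi)\,d\gamma\Big|\le\|g\|\|\phi\|+\mathcal D\,\big(\mathcal E(\phi)/H\big)^{1/2}.\tag{3.2}$$
Second, let $h=f-b$ with $b$ constant, and let $W$ be real, bounded and Lipschitz. Testing with $W\bar h$ and taking real parts gives
$$\frac12\int|h|^2\,v\cdot\nabla W\,d\gamma\le\int|W||h||g+i\xi b|\,d\gamma+\|W\|_\infty\mathcal D^2+\mathcal DH^{-1/2}\big\|h|\nabla W|_*\big\|.\tag{3.3}$$
Third, Gaussian integration by parts gives
$$\int|x|^2|h|^2\,d\gamma\le4\|\nabla h\|^2+4\|h\|^2.\tag{3.4}$$

### 3.1. The Ornstein-Uhlenbeck diffusion

Fix a smooth function $\kappa$ with $\kappa=0$ on $[0,\frac12]$ and $\kappa(t)=t$ for $t\ge1$. For real $n\ge2$ put
$$H=n^2,\qquad G(r)=\eta(r/n)\frac{r\,e^{-r^2/2}}{\sqrt{1+r^2}},\qquad\chi=\theta+\kappa(nr),\qquad u_n=\frac{H}{\varphi_0}\nabla^\perp(G\sin\chi).$$

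**Proposition 1.** *The field $u_n$ is smooth and compactly supported, and $\|\nabla^mu_n\|_\infty\le C_mn^{3+m}$ for all $m\ge0$. For large $n$ one has $\|P_t\|_0\le e^{\pi/2-cn^2t}$.*

*Proof.* Near the origin, $\psi_0/\varphi_0$ is a multiple of $x_2/\sqrt{1+r^2}$. Its derivatives of order $j$ are everywhere bounded by $C_jn^j$, and $|x|\le2n$ on its support. This gives the bounds on $u_n$.

We prove (3.1) for $|\cdot|_*=|\cdot|$. Let $\delta=\mathcal D+\|g\|$. By (3.2) and Lemma 2.1, there is a constant $b$ such that $h=f-b$ satisfies
$$\|h\mathbf 1_{\mathcal A}\|+|\xi b|\le C\delta .$$

Let $\zeta=r$ on $[0,\frac12]$ and $\zeta=-1$ on $[1,\infty)$, with $\zeta$ affine in between. The function $W=\zeta\cos\chi$ satisfies $|\nabla W|\le Cn$. We have $G'\ge c$ on $[0,\frac12]$, $-G'\ge cr\varphi_0$ on $[1,n]$, and $G'\le0$ on $[n,\infty)$. Thus (2.1) gives
$$v\cdot\nabla W\ge c\,\mathbf 1_{\{r\le1/2\}}+c\sin^2\chi\,\mathbf 1_{\{1\le r\le n\}}-C\,\mathbf 1_{\mathcal A}.$$
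It follows from (3.3) that
$$\int_{\{r\le1\}}|h|^2d\gamma+\int_{\{1\le r\le n\}}|h|^2\sin^2\chi\,d\gamma\le C\delta\|h\|+C\delta^2 .$$

On each ray, divide $[1,n]$ into intervals of length between $2\pi/n$ and $4\pi/n$. On such an interval the weight $r\varphi_0$ varies by a bounded factor, and $\sin^2\chi\ge\frac12$ on a fixed proportion of it. The one-dimensional Poincaré inequality therefore removes the factor $\sin^2\chi$, at the cost of a term $Cn^{-2}\|\nabla h\|^2=C\mathcal D^2$. By (3.4), the region $r>n$ contributes at most $4\mathcal D^2+4n^{-2}\|h\|^2$.

Hence $\|h\|\le C\delta$ for large $n$. Since $f$ has mean zero, $\|f\|\le\|h\|$. ∎

### 3.2. General targets

To obtain constants independent of the target, we confine the twist to a small disc around the mode and lead all flow lines through it.

**Proposition 2.** *Let $\mu$ be as in Theorem 1.2. For all sufficiently large $H$ there is a compactly supported admissible drift with*
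$$\operatorname{osc}\psi\le CH,\qquad\Gamma(u)\le CH^2,\qquad M\|u\|_{L^2(\mu)}\le CH^{3/2},\qquad\|P_t\|_0\le e^{\pi/2-cHt}.$$

*Proof.* Constants $C'$ may depend on $\mu$, while $c$ and $C$ remain absolute.

**Step 1: the field.** Let $S$ be the given diffeomorphism, which we may take to preserve orientation. The function $\varphi\circ S$ is comparable to $\varphi_0$, so $\varphi$ attains its maximum.

Flows of compactly supported stream functions preserve $\gamma$. They can move the origin to any point, and compositions of those fixing the origin realize any differential in $SL_2(\mathbb R)$. We may thus assume that $\varphi(S(0))=M$ and that $DS(0)$ is a similarity.

We pull the problem back by $S$. Stream functions are composed with $S$, and the Dirichlet form becomes $\mathcal E$ with $|e|_*=|DS^{-T}e|$. At the origin, $\varphi_0|e|_*^2=M|e|^2$. Fix $\varepsilon\le1/100$ such that
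$$\tfrac12M|e|^2\le\varphi_0|e|_*^2\le2M|e|^2,\qquad\varphi\circ S\ge M/2\qquad\text{on }\{r\le6\varepsilon\}.\tag{3.5}$$

Fix a smooth function $G_0$, positive on $(0,\infty)$, with $G_0(t)=t$ on $[0,\frac12]$, $G_0'<0$ on $[1,6)$ and $G_0=1$ on $[6,\infty)$. Fix $\kappa_0\in C_c^\infty(0,3)$ with $\kappa_0(t)=t$ on $[\frac14,2]$. Put
$$H=Mn^2,\qquad G(r)=G_0(r/\varepsilon)\,e^{-r^2/3}\,\eta(r/n^2),\qquad\chi=\theta+n\kappa_0(r/\varepsilon),\qquad\psi=HG\sin\chi .$$

Clearly $\operatorname{osc}\psi\le CH$. The squared $L^2(\mu)$ norm of the drift in the original coordinates is
$$\int|\nabla\psi|_*^2\,(\varphi\circ S)^{-2}\,d\gamma\le CH^2n^2/M+C'H^2 .$$
The two terms come from $\{r<3\varepsilon\}$ and from its complement.

If $\Omega$ is either of these two regions, integration by parts against a truncation of $\psi$ gives
$$\int_{\Omega\cap\{a<\psi<b\}}|\nabla\psi|^2dx\le(b-a)\Big(\int_\Omega|\Delta\psi|\,dx+\int_{\partial\Omega}|\nabla\psi|\,d\ell\Big).$$
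With (3.5), this yields $\Gamma\le CMHn^2+C'H$. The three size estimates follow for large $n$.

**Step 2: the twisted disc.** Let $\delta=\mathcal D+\|g\|+n^{-1/2}\|f\|$. It suffices to prove $\|f\|\le C\delta$.

By (3.2) and (3.5), Lemma 2.1 applies to $f(\varepsilon\,\cdot)$ with frequency $\varepsilon^2\xi$ and with absolute constants. It gives a constant $b$ such that
$$\varepsilon^{-1}\|(f-b)\mathbf 1_{\varepsilon\mathcal A}\|+\varepsilon^2|\xi b|\le C\delta,\qquad b=0\ \text{ if }\ \varepsilon^2|\xi|\ge1.\tag{3.6}$$
In particular $|b|\le C\delta+C'\|f\|$. For $h=f$ or $h=f-b$ and large $n$, we therefore have $C'n^{-1}\|h\|\le\delta$. By (3.4) we also have $\|h\mathbf 1_{\{r>n^2\}}\|\le\delta$.

For $j=0,1$ put $W_j=\zeta_j\cos\chi$, where
$$\zeta_j=r/\varepsilon\ \text{ on }[0,\varepsilon/2],\qquad\zeta_j=-(5-r/\varepsilon)_+-je^{-r^2/6}\ \text{ on }[\varepsilon,\infty),$$
and $\zeta_j$ is affine in between. Let $w=\varepsilon^{-2}(5-r/\varepsilon)_+^2$ and $\|h\|_w^2=\int|h|^2w\,d\gamma$.

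Outside $\varepsilon\mathcal A$, both $G\zeta_j'$ and $G'\zeta_j$ are at least $cr\varphi_0\,(w+j\mathbf 1_{\{r\le n^2\}})$. Hence (2.1) and (3.5) give
$$v\cdot\nabla W_j\ge cw+cj\mathbf 1_{\{r\le n^2\}}-C\varepsilon^{-2}\mathbf 1_{\varepsilon\mathcal A},\qquad H^{-1}|\nabla W_j|_*^2\le Cw+C'n^{-2}.\tag{3.7}$$

We have $|W_0|\le C\varepsilon\sqrt w$, and the support of $W_0$ has measure at most $C\varepsilon^2$. Therefore
$$\int|W_0||h||g+i\xi b|\,d\gamma\le C\|h\|_w\big(\|g\|+\varepsilon^2|\xi b|\big).$$
Inequality (3.3) for $W_0$, together with (3.6) and (3.7), now gives
$$\|f-b\|_w\le C\delta.\tag{3.8}$$

In the same way, (3.3) for $W_1$, applied to $f-b$ and to $f$, gives
$$\|f-b\|\le C(\delta+|\xi b|),\qquad\|f\|\le C(\delta+|b|).$$
Since $\|f-b\|^2=\|f\|^2+|b|^2$, the first inequality finishes the proof when $|\xi|\le\xi_0$, for an absolute $\xi_0>0$. By the second inequality and (3.6), it remains to show that $|b|\le C\delta$ when $\xi_0\le|\xi|\le\varepsilon^{-2}$.

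**Step 3: the return times.** For $z\in(\frac14,\frac34)$, the flow line $\{\psi_0=z\}$ of $v$ leaves the circle $r=3\varepsilon$, reaches the radius where $G=z$, and returns. Its radial speed is $\sqrt{G^2-z^2}/(r\varphi_0)$. It spends a time $O(\varepsilon^2)$ in $\{3\varepsilon\le r\le6\varepsilon\}$, and the whole excursion lasts $\tau(z)+O(\varepsilon^2)$, where
$$\tau(z)=\frac3{2\pi}\int_z^1\sqrt{\frac{s}{s^2-z^2}}\,ds .$$
The function $\tau$ is analytic and nonconstant on $(0,1)$.

Fix a nonzero function $\beta\ge0$ in $C_c^\infty(\frac14,\frac34)$ and put
$$J(\xi)=\int\beta(z)\,|1-e^{i\xi\tau(z)}|^2\,dz .$$
This function is continuous and positive for $\xi\ne0$. By the Riemann-Lebesgue lemma it tends to $2\int\beta$ at infinity. Thus $J(\xi)\ge c$ for $|\xi|\ge\xi_0$.

Parametrize these excursions by $z$ and by the time $t$ since departure. Then $d\gamma=dt\,dz$ and $v\cdot\nabla=\partial_t$. Let $\vartheta$ be a fixed smooth function of $r/\varepsilon$ which increases from $0$ to $1$ between $r=3\varepsilon$ and $r=4\varepsilon$. On the excursions put
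$$\phi=\beta(z)\,(1-e^{i\xi\tau(z)})\,\vartheta\,e^{-i\xi t},$$
and extend $\phi$ by zero. Then $\|\phi\|\le C$ and $\mathcal E(\phi)\le C'$. For large $n$, (3.2) gives
$$\Big|\int f\,\beta\,(1-e^{i\xi\tau})\,e^{-i\xi t}\,\partial_t\vartheta\,dt\,dz\Big|\le C\delta .$$

The function $\partial_t\vartheta$ is supported in $\{3\varepsilon\le r\le4\varepsilon\}$ and is bounded by $C\varepsilon^{-2}$. By (3.8) we may replace $f$ by $b$ with an error $C\delta$. Finally,
$$\int e^{-i\xi t}\partial_t\vartheta\,dt=1-e^{-i\xi\tau(z)}+O(\varepsilon^2|\xi|).$$
Hence $|b|J(\xi)\le C\delta+C\varepsilon^2|\xi b|\le C\delta$ by (3.6). ∎

## 4. Comparison arguments

We return to an arbitrary target and an arbitrary admissible drift.

### 4.1. Slowly decaying functions

**Lemma 4.1.** *Let $q\in C^\infty$ and $\zeta\in C_c^\infty$ take values in $[0,1]$, and put*
$$\Lambda=\int_{\operatorname{supp}\zeta}\big(|A_uq|+|\nabla q|^2\big)\,d\mu+\int\big(|\nabla\zeta|^2+|u\cdot\nabla\zeta|\big)\,d\mu .$$
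*Then $f=\zeta q$ satisfies $\langle f-P_tf,f\rangle_{L^2(\mu)}\le3t\Lambda$.*

*Proof.* It suffices to treat the Dirichlet semigroup on a large disc. Let $w_t$ be the evolution of $f$ under its adjoint, so that $0\le w_t\le1$. The product rule and an integration by parts give
$$\langle w,A_uf\rangle=\int\big(w\zeta A_uq+wq\,u\cdot\nabla\zeta+w\nabla\zeta\cdot\nabla q-q\nabla w\cdot\nabla\zeta\big)\,d\mu .$$
Hence $|\langle w_s,A_uf\rangle|\le\Lambda+\sqrt\Lambda\,\|\nabla w_s\|$.

Put $d=\langle f-w_t,f\rangle=-\int_0^t\langle w_s,A_uf\rangle\,ds$. The energy identity gives
$$2\int_0^t\|\nabla w_s\|^2ds=\|f\|^2-\|w_t\|^2\le2d .$$
Thus $d\le t\Lambda+\sqrt{t\Lambda d}$, and so $d\le3t\Lambda$. ∎

**Remark 3.** Take $q=1$ and $\zeta=\eta_k$. Since $u\in L^1(\mu)$, we have $\Lambda\to0$ as $k\to\infty$, and hence $P_t1=1$. The same argument for $-u$ shows that $\mu$ is invariant. By the definition of $t_u$, Lemma 4.1 then implies
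$$\operatorname{Var}_\mu(\zeta q)\le6\,t_u\Lambda.\tag{4.1}$$

**Remark 4.** Normalize $\psi$ to have median zero and let $\lambda>0$. Take $q=1$ and $\zeta=\Theta(\pm\psi)\eta_k$, where $\Theta$ increases from $0$ to $1$ on $[\lambda,2\lambda]$. We have $u\cdot\nabla\psi=0$, and always $\operatorname{Var}_\mu f\ge\mu(f=0)\mu(f=1)$. Letting $k\to\infty$ in (4.1), we obtain
$$\mu(|\psi|\ge2\lambda)\le\frac{Ct_u}{\lambda^2}\int_{\{\lambda<|\psi|<2\lambda\}}|\nabla\psi|^2\,d\mu.\tag{4.2}$$
This is the obstruction coming from flow-invariant functions, known from [7, 14, 15].

### 4.2. Monotone maps with bounded Jacobian

Let $T$ be a smooth diffeomorphism of $\mathbb R^2$ such that
$$\langle T(y)-T(y'),y-y'\rangle\ge0,\qquad0<\det DT\le R^2.\tag{4.3}$$
Let $\mathbb D$ be the closed unit disc. For a matrix $B$ with $\det B>0$ put
$$T_B(y)=\frac{B^{\mathsf T}\,T(By)}{\det B},\qquad\mathcal O(B)=\operatorname{diam}T_B(\mathbb D).$$
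The map $T_B$ also satisfies (4.3), and $(T_B)_{B'}=T_{BB'}$.

**Lemma 4.2.** *For every $B$ there is a rotation $Q$ such that $B'=BQ\operatorname{diag}(\frac12,8)$ satisfies*
$$\mathcal O(B')\le\tfrac18\mathcal O(B)+CR .$$

*Proof.* We may assume that $B=I$. By John's theorem, the convex hull $K$ of $T(8\mathbb D)$ contains an ellipse $\mathcal K$ and is contained in its concentric double. Replace $T$ by $T_Q$ plus a constant, for a suitable rotation $Q$. We may then assume that $\mathcal K$ is centred at $0$, with semi-axes $a_1\ge a_2$ along the coordinate axes.

Let $\xi\in\frac12\mathcal K$ and $z=T^{-1}(\xi)$. For $y\in8\mathbb D$, monotonicity gives
$$\langle T(y)-\xi,z\rangle\le\langle T(y)-\xi,y\rangle\le20a_1 .$$
By convexity, $\langle\xi'-\xi,z\rangle\le20a_1$ for every $\xi'\in K$. Taking $\xi'=\xi\pm\frac12a_ie_i$ gives $|z_i|\le40a_1/a_i$.

Thus $\frac12\mathcal K$ lies in the image of a rectangle of area $6400\,a_1/a_2$. The bound on the Jacobian gives
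$$\frac\pi4a_1a_2\le6400\,R^2\,\frac{a_1}{a_2}.$$
Hence $a_2\le CR$, and the second component $T_2$ oscillates by at most $CR$ on $8\mathbb D$.

Now let $y\in8\mathbb D$ with $|y_1|\le\frac12$. Monotonicity between $y$ and $e_1$ gives
$$(T_1(y)-T_1(e_1))(1-y_1)\le|y_2|\,|T_2(y)-T_2(e_1)|\le CR .$$
Together with the corresponding inequality for $-e_1$, this shows that
$$T_1(-e_1)-CR\le T_1(y)\le T_1(e_1)+CR .$$
On the ellipse $\operatorname{diag}(\frac12,8)\mathbb D$, the oscillation of $T_1$ is therefore at most $\mathcal O(I)+CR$. The map associated with $\operatorname{diag}(\frac12,8)$ has components $T_1/8$ and $2T_2$, evaluated on that ellipse. The claim follows. ∎

### 4.3. A Hersch type inequality

**Proposition 3.** *Let*
$$\sigma=\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}$$
*be smooth on $\mathbb R^2$, with $\alpha>0$ and $\alpha^2+\beta^2\le R^2$. Assume that $\sigma$ is a constant multiple of the identity outside a compact set. Then for every absolutely continuous probability measure $\nu$ there is $q\in C_c^\infty(\mathbb R^2;[0,1])$ such that*
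$$\nu(q=1)\ge\frac16,\qquad\nu(q=0)\ge\frac1{24},\qquad\int\big(|\operatorname{div}(\sigma\nabla q)|+\alpha|\nabla q|^2\big)\,dx\le CR .$$

*Proof.* **Step 1: harmonic coordinates.** By the Lax-Milgram theorem there are smooth functions $F_1,F_2$ with $\operatorname{div}(\sigma\nabla F_j)=0$ and $\nabla(F_j-x_j)\in L^2(dx)$. They are harmonic near infinity. Hence $F=(F_1,F_2)$ satisfies $F(x)=x+O(1)$ and $DF\to I$ at infinity.

We recall the classical argument that $F$ is a diffeomorphism. Let $e\neq0$. The complex gradient $h=\partial_z(e\cdot F)$ satisfies $|\partial_{\bar z}h|\le C_\sigma|h|$. By the similarity principle [23], $h$ is locally a holomorphic function times a continuous nonvanishing factor. Its zeros are therefore isolated and have positive index. Since $h$ has a nonzero limit at infinity, it has no zeros. Thus $\det DF>0$, and a proper local diffeomorphism of the plane is a diffeomorphism.

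**Step 2: the monotone map.** In the coordinates $y=F(x)$ the coefficient matrix is
$$\tilde\sigma=\frac{DF\,\sigma\,DF^{\mathsf T}}{\det DF}\circ F^{-1}.$$
Its symmetric part is positive definite, and $\det\tilde\sigma\le R^2$. Its columns are divergence free, because $y_1$ and $y_2$ solve the equation. Hence there is a smooth map $T$ with
$$\tilde\sigma=\begin{pmatrix}\partial_2T_2&-\partial_2T_1\\-\partial_1T_2&\partial_1T_1\end{pmatrix}.$$
In other words, $DT$ is the adjugate of $\tilde\sigma$. It tends to a positive multiple of $I$ at infinity. Therefore $T$ is Lipschitz, and for some $c_T>0$,
$$\langle T(y)-T(y'),y-y'\rangle\ge c_T|y-y'|^2.\tag{4.4}$$
In particular, $T$ is a diffeomorphism satisfying (4.3).

For any $B$, the map $B^{-1}F$ is again a system of harmonic coordinates. Its coefficient matrix $\tilde\sigma_B$ has adjugate $DT_B$. For $\Phi\in C^\infty$ supported in $\mathbb D$ and $q=\Phi\circ B^{-1}F$, we get
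$$\int|\operatorname{div}(\sigma\nabla q)|\,dx=\int_{\mathbb D}|\tilde\sigma_B:\nabla^2\Phi|\,dy\le\|\nabla^2\Phi\|_\infty\int_{\mathbb D}\operatorname{div}T_B\,dy\le2\pi\|\nabla^2\Phi\|_\infty\,\mathcal O(B).\tag{4.5}$$
Here we used the positivity of the symmetric part of $\tilde\sigma_B$, the identity $\operatorname{tr}\tilde\sigma_B=\operatorname{div}T_B$, and the divergence theorem.

**Step 3: the choice of the ellipse.** Let $\tilde\nu$ be the image of $\nu$ under $F$. By Rado's centrepoint theorem [21], there is a point such that every closed half-plane containing it has $\tilde\nu$-measure at least $\frac13$. Adding a constant to $F$, we may take this point to be the origin.

Start from $B_0=sI$ and iterate Lemma 4.2. We obtain matrices $B_j$ and ellipses $E_j=B_j\mathbb D$ with
$$E_{j+1}\subset8E_j,\qquad|E_{j+1}|=4|E_j|,\qquad\mathcal O(B_j)\le2\cdot8^{-j}\operatorname{Lip}(T)+CR .$$
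By (4.4), $\mathcal O(B)\ge2c_T\|B\|^2/\det B$. The ratio of the axes of $E_j$ is thus bounded in $j$, and the ellipses $\frac12E_j$ exhaust the plane.

Let $j$ be the first index with $\tilde\nu(\frac12E_j)\ge\frac56$. Since $E_j\subset8^js\mathbb D$ and $\tilde\nu$ has no atom, this index tends to infinity as $s\to0$. We fix $s$ so small that $j\ge1$ and $\mathcal O(B_j)\le CR$.

Let $\nu'$ be the image of $\nu$ under $B_j^{-1}F$. Since $\frac1{16}E_j\subset\frac12E_{j-1}$, we have
$$\nu'(|y|\le\tfrac12)\ge\tfrac56,\qquad\nu'(|y|>\tfrac1{16})>\tfrac16 .$$
One of the four half-planes $\{\pm y_i\ge\frac1{32}\}$ therefore has measure at least $\frac1{24}$. After a rotation, it is $\{y_1\ge\frac1{32}\}$. By the choice of the origin, the half-disc $\{|y|\le\frac12,\ y_1\le0\}$ has measure at least $\frac13-\frac16=\frac16$.

Take a fixed smooth function $\Phi$ with values in $[0,1]$, equal to $1$ on this half-disc and supported in $\{|y|<1,\ y_1<\frac1{32}\}$. The function $q=\Phi\circ B_j^{-1}F$ has the required level sets. The integral bound follows from (4.5) and from
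$$\int\alpha|\nabla q|^2dx=-\int q\operatorname{div}(\sigma\nabla q)\,dx .\qquad∎$$

We can now prove a localized flux inequality.

**Proposition 4.** *Let $I$ be a closed interval of length $\lambda>0$ with $\mu(\psi\in I)\ge\frac12$. Then*
$$\frac1{t_u}\le C\Big(M+\lambda+\frac1{\lambda^2}\int_{\{0<\operatorname{dist}(\psi,I)<\lambda\}}|\nabla\psi|^2\,d\mu\Big).$$

*Proof.* Adding a constant to $\psi$, we may assume that $I$ is centred at $0$. Choose a smooth function $\Theta$ with values in $[0,1]$, equal to $1$ on $I$, supported in $(-\frac32\lambda,\frac32\lambda)$, and with $|\Theta'|\le2/\lambda$. Put $\zeta=\Theta(\psi)\eta_k$. For large $k$ we have $\mu(\zeta=1)\ge\frac14$.

Choose smooth functions $0<\alpha\le M$ and $|\beta|\le2\lambda$ which equal $\varphi$ and $\psi$ near $\operatorname{supp}\zeta$, and which equal $M$ and $0$ near infinity. On $\operatorname{supp}\zeta$ we then have $\varphi A_uq=\operatorname{div}(\sigma\nabla q)$ for every smooth $q$.

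Apply Proposition 3 with $R=M+2\lambda$ and with $\nu$ equal to $\mu$ conditioned on $\{\zeta=1\}$. The resulting function satisfies $\operatorname{Var}_\mu(\zeta q)\ge c$. Since $u\cdot\nabla\psi=0$ and $u\in L^1(\mu)$, the quantity in Lemma 4.1 satisfies
$$\Lambda\le CR+\frac C{\lambda^2}\int_{\{0<\operatorname{dist}(\psi,I)<\lambda\}}|\nabla\psi|^2\,d\mu+o(1)\qquad(k\to\infty).$$
The claim follows from (4.1). ∎

## 5. Proof of the main results

### 5.1. Proof of Theorems 1.1 and 1.2

If $\psi$ is bounded, apply Proposition 4 to an interval containing its range. The integral vanishes, and we get $1/t_u\le C(M+\operatorname{osc}\psi)$.

Next, let $\lambda>0$ be such that
$$\int_{\{a<\psi<a+\lambda\}}|\nabla\psi|^2\,d\mu\le\lambda^3\qquad\text{for all }a\in\mathbb R.\tag{5.1}$$
Normalize $\psi$ to have median zero. If $\mu(|\psi|\ge2\lambda)\ge\frac12$, then (4.2) gives $1/t_u\le C\lambda$. Otherwise, Proposition 4 with $I=[-2\lambda,2\lambda]$ gives $1/t_u\le C(M+\lambda)$.

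Condition (5.1) holds whenever $\lambda^2\ge\Gamma(u)$. Since $|\nabla\psi|\le M|u|$, it also holds whenever $\lambda^3\ge M^2\|u\|_{L^2(\mu)}^2$. This proves Theorem 1.1.

Theorem 1.2 is Proposition 2, with $H$ divided by an absolute constant. ∎

### 5.2. Proof of Theorem 1.3

Constants may now depend on $m$ and $p$. For large $U$, the upper bound follows from Proposition 1 with $n=cU^{1/(3+m)}$. For bounded $U$ we take $u=0$.

We turn to the lower bound. For $m=0$ and $p\ge2$ it is contained in Theorem 1.1.

Let $m\ge1$, and normalize $\psi$ to have median zero. Since $\nabla^\perp\psi=\varphi_0u$, we have $|A_0\psi|\le C(|u|+|\nabla u|)$. Let $\Theta$ be bounded, nondecreasing and Lipschitz. Integrating by parts with the cutoffs $\eta_k$ gives
$$\int\Theta'(\psi)|\nabla\psi|^2\,d\gamma=-\int\Theta(\psi)\,A_0\psi\,d\gamma.\tag{5.2}$$
In particular $\Gamma(u)\le\|A_0\psi\|_{L^1(\gamma)}$. Put $X=\|A_0\psi\|_{L^p(\gamma)}$. Theorem 1.1 gives
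$$t_u^{-2}\le C(1+X).\tag{5.3}$$
Since $X\le CU$, this settles the case $m=1$.

Let $m\ge2$. As $\gamma$ is a probability measure, we may assume that $1<p<\infty$. All derivatives of $\varphi_0$ are bounded, so the Gaussian Poincaré inequality in $L^p$ gives $\|\psi\|_{W^{m+1,p}(\gamma)}\le CU$.

Use (5.2) with $\Theta(s)=\operatorname{sgn}(s)\min\{(|s|-\lambda)_+,\lambda\}$, and combine it with (4.2). This yields
$$\gamma(|\psi|\ge2\lambda)\le\frac{Ct_u}\lambda\int_{\{|\psi|>\lambda\}}|A_0\psi|\,d\gamma .$$
Multiplying by $\lambda^{p-1}$, integrating in $\lambda$ and using Hölder's inequality, we obtain
$$\|\psi\|_{L^p(\gamma)}\le Ct_uX.\tag{5.4}$$

We use two standard facts, with $k=m+1$. Meyer's inequalities [2, Chapter 5] state that $\|(1-A_0)^{k/2}\psi\|_{L^p(\gamma)}$ is equivalent to $\|\psi\|_{W^{k,p}(\gamma)}$ for $1<p<\infty$. The moment inequality for sectorial operators [16, Section 6.6] states that
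$$\|(1-A_0)\psi\|_p\le C\|\psi\|_p^{1-2/k}\,\|(1-A_0)^{k/2}\psi\|_p^{2/k}.$$

The resolvent $(1-A_0)^{-1}$ is a contraction, so $X\le2\|(1-A_0)\psi\|_p$. With (5.4) we get $X\le C(t_uX)^{1-2/k}U^{2/k}$, that is,
$$X\le CU\,t_u^{(m-1)/2}.$$
By (5.3), either $t_u\ge c$ or $t_u^{-(m+3)/2}\le CU$. In both cases $t_u\ge cU^{-2/(3+m)}$. ∎

## References

[1] G. Alessandrini and V. Nesi, Univalent σ-harmonic mappings, *Arch. Ration. Mech. Anal.*, 158 (2001), 155–171.

[2] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[3] E. Bruè, M. Coti Zelati and E. Marconi, Enhanced dissipation for two-dimensional Hamiltonian flows, arXiv:2211.14057.

[4] L. A. Caffarelli, Boundary regularity of maps with convex potentials, *Comm. Pure Appl. Math.*, 45 (1992), 1141–1151.

[5] L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.*, 214 (2000), 547–563.

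[6] A. Christie, Y. Feng, G. Iyer and A. Novikov, Speeding up Langevin dynamics by mixing, arXiv:2303.18168.

[7] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math.*, 168 (2008), 643–674.

[8] W. Cooperman, G. Iyer, K. Rowan and S. Son, Exponentially mixing flows with slow enhanced dissipation, arXiv:2507.21305.

[9] M. Damak, B. Franke and N. Yaakoubi, Accelerating planar Ornstein-Uhlenbeck diffusion with suitable drift, *Discrete Contin. Dyn. Syst.*, 40 (2020), 4093–4112.

[10] P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.*, 10 (2000), 726–752.

[11] A. M. Dykhne, Conductivity of a two-dimensional two-phase system, *Soviet Phys. JETP*, 32 (1971), 63–65.

[12] A. Eberle and F. Lörler, Non-reversible lifts of reversible diffusion processes and relaxation times, arXiv:2402.05041.

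[13] T. M. Elgindi, K. Liss and J. C. Mattingly, Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$, arXiv:2304.05374.

[14] Y. Feng, L. Li, J.-G. Liu and X. Xu, Accelerating sampling via asymptotic relaxation enhancing flows, arXiv:2604.23981.

[15] B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu, The behavior of the spectral gap under growing drift, *Trans. Amer. Math. Soc.*, 362 (2010), 1325–1350.

[16] M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.

[17] J. Hersch, Quatre propriétés isopérimétriques de membranes sphériques homogènes, *C. R. Acad. Sci. Paris*, 270 (1970), A1645–A1648.

[18] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating diffusions, *Ann. Appl. Probab.*, 15 (2005), 1433–1444.

[19] G. Iyer and H. Zhou, Quantifying the dissipation enhancement of cellular flows, arXiv:2209.11645.

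[20] J. Moser, On the volume elements on a manifold, *Trans. Amer. Math. Soc.*, 120 (1965), 286–294.

[21] R. Rado, A theorem on general measure, *J. London Math. Soc.*, 21 (1946), 291–300.

[22] G. I. Taylor, Dispersion of soluble matter in solvent flowing slowly through a tube, *Proc. Roy. Soc. London A*, 219 (1953), 186–203.

[23] I. N. Vekua, *Generalized Analytic Functions*, Pergamon Press, 1962.

[24] D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, *Sci. China Math.*, 64 (2021), 507–518.
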